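\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\bc}{\mathbf c}
\newcommand{\ba}{\mathbf a}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Minimax Optimal Least Squares Fitting of Noisy Measurements using Short Random Fourier Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random Fourier expansion (RFE) is a sum of $D$ cosines with random frequencies, whose weights are fitted to $N$ noisy measurements. Bliek, Verstraete, Verhaegen and Wahls gave a convergence theorem, without a rate, for the regularized least squares fit of a function whose Fourier transform is dominated by the density of the frequencies. Under the same hypothesis, we prove an explicit error bound for all $N$, $D$ and regularization parameters $\lambda$. The single choice $D=\lambda=\lceil\sqrt N\rceil$ then attains the minimax rate $N^{-1+d/(2a)}$ for densities on $\R^d$ that decay like $|\omega|^{-a}$, and the minimax rate for normal densities. If rare frequencies are discarded, it is minimax up to logarithms for every symmetric density. For polynomial decay, earlier analyses give a slower rate with more cosines. We show that order $\sqrt N$ cosines are then necessary for weights of polynomial size, and that exact kernel ridge regression can be polynomially slower, however it is regularized. Up to a logarithm, the rates for polynomial and normal densities also hold for the prediction error at adaptively chosen measurement points.
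\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} measurements of a function are expensive and noisy, optimization is often carried out on a surrogate model. Random Fourier expansions (RFEs) \cite{RR07} are convenient surrogates, because only their $D$ linear weights have to be trained. Bliek et al.\ \cite{Bliek} analyzed the DONE algorithm, which updates such a surrogate in $O(D^2)$ operations per measurement. Their main result \cite[Thm.~4]{Bliek} concerns a function $f$ with $|\hat f|/p$ bounded, where $p$ is the probability density function (p.d.f.) of the frequencies. It states that the least squares fit to $N$ independent measurements is accurate once $N$ and $D$ are large. The proof combines a law of large numbers with the Monte Carlo bound $O(1/D)$ of \cite{RR08}, and gives no rate in $N$.

Rates have since been obtained by comparing the RFE with kernel ridge regression. Rudi and Rosasco \cite{Rudi} proved a mean square error of $O(N^{-1/2})$ with $D\asymp\sqrt N\log N$; see also \cite{Li}. Lanthaler and Nelsen \cite{LN} removed the logarithm. If the effective dimension of the kernel grows with exponent $\gamma<1$, the rate in \cite{Rudi} improves to $N^{-1/(1+\gamma)}$, but $D$ rises to $N^{1/(1+\gamma)}\log N$. The recent extension \cite{Wang} to misspecified models and heavy-tailed noise has the same requirement. Smaller expansions are known to suffice when the sampling is changed, by using leverage scores \cite{Bach,Rudi,Li} or a growing frequency window \cite{Ming}. For general feature maps, the Monte Carlo approximation rate is sharp \cite{Chen}.

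The rates quoted above hold on the whole reproducing kernel Hilbert space, and do not exploit the pointwise bound on $|\hat f|/p$. We show that this bound improves both the rate and the number of basis functions, for the very estimator of \cite{Bliek}. If $p$ decays like $|\omega|^{-a}$, so that $\gamma=d/a$, then
\[
D=\lceil\sqrt N\rceil\quad\text{gives the mean square error}\quad O(N^{-1+\gamma/2}).
\]
Note that $1-\gamma/2>1/(1+\gamma)>1/2$. The rate is minimax optimal, and the order of $D$ is optimal for weights of polynomial size. In general the rate cannot be reached by a comparison with kernel ridge regression, since we show that the latter can be slower. Two effects are responsible. The Monte Carlo weights can be corrected, without increasing the order of their norm, so that their squared error falls to $D^{\gamma-2}$. At the same time, the $D$ cosines have numerical rank $O(D^\gamma)$, so the noise contributes only $D^\gamma/N$.

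Several ingredients have precedents. An error of the same order as ours, up to logarithms, was found for Nystr\"om approximation of kernel mean embeddings by Chatalic et al.\ \cite{Chatalic}. We also need control of the weights and of the uniform norm, which we obtain from control variates on a split sample, as used in \cite{Oates}. Our leave-one-out argument follows \cite{FW,MR}. The regularizing effect of finitely many features was studied under Gaussian or concentration assumptions in \cite{Jacot,Defilippis}, and the decay of the singular values of Fourier feature matrices in \cite{Ming}. The minimax rate has the form known for hyperrectangles \cite{DLM}. The weakness of kernel ridge regression that we use is the boundary bias known from smoothing splines \cite{Rice}.

Section~\ref{sec:RFE} constructs the corrected weights and states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:online} treats measurement points that are chosen online. Section~\ref{sec:hyp} derives the hyper-parameters and establishes their optimality. Section~\ref{sec:ex} compares the RFE with kernel ridge regression, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

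\section{Random Fourier Expansions}\label{sec:RFE}

Let $\mu$ be a probability distribution on a compact set $\cX\subset\R^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, $\|\cdot\|_\infty$ for the maximum norm on $\cX$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change from line to line. They may depend on $d,p,\cX,\mu$ and on the bounds $R,\sigma$ below, but not on $N,D,\lambda$ or $f$.

\begin{definition}
Let $\theta=(\omega,b)$, where $\omega\in\R^d$ has p.d.f.\ $p$ and $b$ is independent and uniform on $[0,2\pi]$. Put $\phi_\theta(x)=\cos(\omega^Tx+b)$. For independent copies $\theta_1,\dots,\theta_D$ of $\theta$, write $\phi_k=\phi_{\theta_k}$. The RFE with weights $\bc\in\R^D$ is $g_\bc=\sum_{k=1}^Dc_k\phi_k$. The class $\cF_R$ consists of the real-valued functions
\begin{equation}\label{eq:class}
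f(x)=\frac12\int_{\R^d}\beta(\omega)e^{i\omega^Tx}p(\omega)\,d\omega,\qquad|\beta|\le R.
\end{equation}
\end{definition}

Thus $f\in\cF_R$ means $|\hat f|\le\frac12(2\pi)^dRp$, and every function admitted in \cite[Thm.~4]{Bliek} lies in some $\cF_R$. With $\alpha(\theta)=\mathrm{Re}\{\beta(\omega)e^{-ib}\}$, integration over $b$ gives
\begin{equation}\label{eq:rep}
f=\E[\alpha(\theta)\phi_\theta],\qquad|\alpha|\le R.
\end{equation}
The ideal weights of \cite{Bliek} are $\alpha(\theta_k)/D$. We use two measures of the size of the family of cosines.

\begin{definition}
With $L=\E[\phi_\theta\otimes\phi_\theta]$ acting on $L^2(\mu)$, the effective dimension is $\cN(t)=\tr L(L+t)^{-1}$ for $t>0$. The trimmed dimension is
\begin{equation}\label{eq:W}
W(\varepsilon)=1+\inf_V\Big\{\dim V+D\,\PP\Big(\inf_{v\in V}\|\phi_\theta-v\|_\infty>\varepsilon\Big)\Big\},
\end{equation}
where $V$ ranges over the finite-dimensional spaces of continuous functions on $\cX$. Given $V$ and $\varepsilon$, we call $\theta$ an outlier if the event in \eqref{eq:W} occurs.
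\end{definition}

Both $\cN$ and $W$ are nonincreasing, while $t\cN(t)$ is nondecreasing and at most one. For a positive trace class operator $S$, completing the square gives
\begin{equation}\label{eq:var}
\tr S(S+t)^{-1}=\min_M\big\{\tr MM^*+t^{-1}\tr(I-M)S(I-M)^*\big\},
\end{equation}
with minimizer $M=S(S+t)^{-1}$. In particular, the left-hand side is concave in $S$.

\begin{theorem}\label{thm:W}
Let $0<\varepsilon\le1/D$. Then $\cN(1/D)\le W(\varepsilon)\le D+1$. If, for some $a>d$,
\begin{equation}\label{eq:tail}
\PP(|\omega|>u)\le Cu^{d-a}\quad\text{for all }u>0,
\end{equation}
then $W(\varepsilon)\le C(D^\gamma+\log^d(1/\varepsilon))$ with $\gamma=d/a$.
\end{theorem}

\begin{proof}
In \eqref{eq:var}, take $S=L$, $t=1/D$ and let $M$ project onto $V$. This gives $\cN(1/D)\le\dim V+D\,\PP(\text{outlier})+D\varepsilon^2$, and hence the first inequality. The second follows from $V=\{0\}$.

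Let $|x|\le r_0$ on $\cX$, and let $V$ consist of the polynomials of degree less than $n$. Then $\dim V\le n^d$, and Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\inf_{v\in V}\|\phi_\theta-v\|_\infty\le(er_0|\omega|/n)^n.
\end{equation}
For $n=\lceil D^{1/a}+\log(1/\varepsilon)\rceil$, every outlier therefore has $|\omega|>n/(e^2r_0)$. Hence $W(\varepsilon)\le1+n^d+CDn^{d-a}\le Cn^d$.
\end{proof}

Condition \eqref{eq:tail} holds if $p(\omega)\le C(1+|\omega|)^{-a}$. It also holds with $a=d+2$ for every $p$ of finite variance.

\subsection{Corrected RFE Weights}

We give one half of the basis functions Monte Carlo weights, and use the other half to cancel most of the resulting error. Let $m=\lfloor D/2\rfloor$ and $m'=D-m$. Both $m'$ and $m+1$ lie in $[D/2,D]$. Let $T(\theta)\in\R^m$ be a measurable function of $\theta$ and $\theta_1,\dots,\theta_m$ with $|T|\le1$, and put
\[
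\psi_\theta=\phi_\theta-\sum_{k\le m}T_k(\theta)\phi_k.
\]
With $\E_\theta$ denoting expectation over $\theta$ alone, the corrected weights $\bc^*$ are
\[
c_k^*=\frac{\alpha(\theta_k)}{m'}\quad(k>m),\qquad
(c_k^*)_{k\le m}=\E_\theta[\alpha(\theta)T(\theta)]-\frac1{m'}\sum_{l>m}\alpha(\theta_l)T(\theta_l).
\]
Substitution in \eqref{eq:rep} shows that
\begin{equation}\label{eq:cv}
g_{\bc^*}-f=\frac1{m'}\sum_{l>m}\big(\alpha(\theta_l)\psi_{\theta_l}-\E_\theta[\alpha(\theta)\psi_\theta]\big).
\end{equation}
Given $\theta_1,\dots,\theta_m$, both \eqref{eq:cv} and $(c^*_k)_{k\le m}$ are averages of $m'$ independent centered terms. Therefore, for every such $T$,
\begin{equation}\label{eq:weights}
\E g_{\bc^*}=f,\qquad\E|\bc^*|^2\le\frac{2R^2}{m'}\le\frac{4R^2}D,\qquad|\bc^*|^2\le5R^2.
\end{equation}

\begin{theorem}\label{thm:L2}
Let $f\in\cF_R$. For a suitable $T$, the corrected weights satisfy
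\[
\E\|f-g_{\bc^*}\|^2\le8R^2\,\cN(1/D)/D^2.
\]
\end{theorem}

\begin{proof}
Let $T(\theta)$ minimize $\|\psi_\theta\|^2+|T|^2$. With $S=\sum_{k\le m}\phi_k\otimes\phi_k$, the minimum is $s=\langle\phi_\theta,(S+I)^{-1}\phi_\theta\rangle\le1$, so indeed $|T|\le1$. Let $S'=S+\phi_\theta\otimes\phi_\theta$. By the Sherman--Morrison formula,
\[
s\le\frac{2s}{1+s}=2\langle\phi_\theta,(S'+I)^{-1}\phi_\theta\rangle.
\]
The $m+1$ terms of $S'$ are exchangeable, and $\E S'=(m+1)L$. Jensen's inequality for \eqref{eq:var} thus gives
\[
\E s\le\frac2{m+1}\E\tr S'(S'+I)^{-1}\le\frac2{m+1}\cN\Big(\frac1{m+1}\Big)\le\frac4D\cN(1/D).
\]
By \eqref{eq:cv}, $\E\|f-g_{\bc^*}\|^2\le R^2\E\|\psi_\theta\|^2/m'\le2R^2\E s/D$.
\end{proof}

A different $T$ controls the error at all points at once.

\begin{theorem}\label{thm:sup}
Let $f\in\cF_R$ and $D\ge2$, and assume \eqref{eq:tail}. For a suitable $T$, the corrected weights satisfy
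\[
\E\|f-g_{\bc^*}\|_\infty^2\le C\,W(1/D)\,D^{-2}\log D.
\]
\end{theorem}

Appendix~\ref{app:sup} contains the proof. The uniform error is thus $O(D^{-1+\gamma/2}\sqrt{\log D})$, compared with $O(D^{-1/2})$ in \cite{RR08}.

\subsection{Convergence Rate of the Least Squares Solution}

The corrected weights depend on $f$ and serve only in the analysis. In practice we have points $x_1,\dots,x_N$, drawn from $\mu$ independently of each other and of the $\theta_k$, and measurements $y_n=f(x_n)+\eta_n$. Given all points and all $\theta_k$, the $\eta_n$ are assumed to be uncorrelated, with mean zero and variance at most $\sigma^2$. Let $A_N$ have rows $\ba_n=[\phi_1(x_n)\cdots\phi_D(x_n)]$. For $\lambda>0$, the criterion
\[
J_N(\bc)=\sum_{n=1}^N(y_n-\ba_n\bc)^2+\lambda|\bc|^2
\]
is minimized by $\bc_N=P_NA_N^T\mathbf y$, where $P_N=(A_N^TA_N+\lambda I)^{-1}$. We write $g_N=g_{\bc_N}$ and
\begin{equation}\label{eq:par}
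\rho=\frac\lambda{ND},\qquad\varepsilon=\min\{\sqrt\rho,1/D\},\qquad\Delta=\min\{\cN(\rho),W(\varepsilon)\}.
\end{equation}

\begin{theorem}\label{thm:main}
The least squares RFE inherits the accuracy of the corrected weights, and it fits noise in at most $\Delta$ directions. Specifically, let $N,D\ge1$, $\lambda>0$, $f\in L^2(\mu)$ and $f_0\in\cF_R$, and put
\[
\mathcal E=\|f-f_0\|^2+8R^2\frac{\cN(1/D)}{D^2}+4R^2\rho+\sigma^2\frac\Delta N.
\]
Then, for every $d$, $p$ and $\mu$,
\begin{equation}\label{eq:main}
\E\|f-g_N\|^2\le(1+D/\lambda)^2\,\mathcal E.
\end{equation}
If $|f|\le F$ and $[g_N]$ denotes $g_N$ clipped to $[-F,F]$, then also
\begin{equation}\label{eq:clip}
\E\|f-[g_N]\|^2\le4\mathcal E+8F^2\Delta/N.
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:main}. In the setting of \cite{Bliek}, one takes $f_0=f$ and $F=R/2$, and Markov's inequality turns the bounds into statements with probability $1-\delta$. Bound \eqref{eq:main} is meant for $\lambda\ge cD$, and \eqref{eq:clip} covers smaller $\lambda$. The proofs of Theorems~\ref{thm:L2} and~\ref{thm:main}, and of $\cN(1/D)\le W(\varepsilon)$, use only \eqref{eq:rep} and $|\phi_\theta|\le1$. They therefore apply to other basis functions as well.

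\section{Online Measurements}\label{sec:online}

DONE computes $\bc_1,\bc_2,\dots$ recursively and selects $x_n$ from the current surrogate. Its measurement points thus depend on each other, on the earlier noise and on the $\theta_k$, which \cite[Thm.~4]{Bliek} does not allow. We now admit any such rule. Let $\mathcal G_n$ be the $\sigma$-field generated by all $\theta_k$, by $x_1,\dots,x_n\in\cX$ and by $\eta_1,\dots,\eta_{n-1}$. We assume only that $\E[\eta_n|\mathcal G_n]=0$ and $\E[\eta_n^2|\mathcal G_n]\le\sigma^2$.

\begin{theorem}\label{thm:online}
Let $f\in\cF_R$ and $\lambda\ge D\ge2$, and assume \eqref{eq:tail}. With $g_0=0$ and $\rho,\varepsilon$ as in \eqref{eq:par},
\[
\frac1N\sum_{n=1}^N\E\big(f(x_n)-g_{n-1}(x_n)\big)^2\le C\,W(\varepsilon)\Big(\frac{\log D}{D^2}+\frac{\log(1+N)}N\Big)+8R^2\rho.
\]
\end{theorem}

\begin{proof}
Let $s_n=\ba_nP_{n-1}\ba_n^T\le D/\lambda\le1$ and $e_n=f(x_n)-g_{n-1}(x_n)$. We have
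\[
J_n(\bc)=\min J_{n-1}+(\bc-\bc_{n-1})^TP_{n-1}^{-1}(\bc-\bc_{n-1})+(y_n-\ba_n\bc)^2.
\]
Minimizing over $\bc$ and summing over $n$ gives the known identity \cite{ZK}
\[
\sum_{n=1}^N\frac{(e_n+\eta_n)^2}{1+s_n}=\min J_N.
\]
Bound the right-hand side by $J_N(\bc^*)$, with $\bc^*$ from Theorem~\ref{thm:sup}. Since $e_n$, $s_n$, $x_n$ and $\bc^*$ are $\mathcal G_n$-measurable, all terms linear in $\eta_n$ have mean zero. Using \eqref{eq:weights}, we obtain
\[
\frac12\sum_n\E e_n^2\le N\,\E\|f-g_{\bc^*}\|_\infty^2+4R^2N\rho+\sigma^2\,\E\sum_n\frac{s_n}{1+s_n}.
\]
The last sum is at most $\sum_n\log(1+s_n)=\log\det(I+A_N^TA_N/\lambda)$.

Fix $V$, and let $r$ be $\dim V$ plus the number of outliers among $\theta_1,\dots,\theta_D$. For any $n$ points, let $\Pi$ project $\R^n$ onto the span of the evaluation vectors of $V$ and the outlier columns of $A_n$. Then
\begin{equation}\label{eq:rank}
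\operatorname{rank}\Pi\le r,\qquad\|(I-\Pi)A_n\|_F^2\le nD\varepsilon^2\le n\lambda/N,\qquad\inf_V\E r=W(\varepsilon)-1.
\end{equation}
So the eigenvalues of $A_N^TA_N/\lambda$ beyond the $r$ largest sum to at most one. Every eigenvalue is at most $N$. The log-determinant is therefore at most $r\log(1+N)+1$, and Theorem~\ref{thm:sup} completes the proof.
\end{proof}

\section{Choice of Hyper-parameters}\label{sec:hyp}

We return to independent measurement points. The term $\cN(1/D)/D^2$ in Theorem~\ref{thm:main} is at most $W(\varepsilon)/D^2$, and $\Delta/N$ is at most $W(\varepsilon)/N$. These bounds balance at $D=\sqrt N$, whatever $p$ is.

\subsection{Number of Basis Functions and Regularization Parameter}

To describe an arbitrary p.d.f., we use the unit cubes $Q_j=j+[-\frac12,\frac12)^d$, $j\in\mathbb Z^d$, and put
\[
p_j=\int_{Q_j}p(\omega)\,d\omega,\qquad\Psi_N=\sum_j\min\{p_j^2,1/N\}.
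\]

\begin{theorem}\label{thm:rates}
Let $f\in\cF_R$.
\begin{enumerate}
\item[(a)] For every $d$, $p$ and $\mu$, if $D\ge\sqrt N$ and $\lambda\ge D$, then
\[
\E\|f-g_N\|^2\le48R^2\rho+(32R^2+4\sigma^2)\,\cN(\rho)/N.
\]
\end{enumerate}
In the remaining parts, $N$ is large and $D=\lceil\sqrt N\rceil$.
\begin{enumerate}
\item[(b)] If \eqref{eq:tail} holds and $D\le\lambda\le D^{1+\gamma}$, then $\E\|f-g_N\|^2\le CN^{-1+\gamma/2}$. The clipped RFE satisfies this bound for all $\exp(-D^{1/a})\le\lambda\le D^{1+\gamma}$.
\item[(c)] If $p$ is normal and $\lambda=D$, then $\E\|f-g_N\|^2\le C(\log N/\log\log N)^d/N$.
\item[(d)] Let $p$ be arbitrary, let $\mu$ have a bounded density, and let $\lambda=D$. If the cosines whose frequency lies in a cube with $p_j<N^{-1/2}$ are discarded before the fit, then $\E\|f-g_N\|^2\le C\Psi_N\log^dN$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\lambda\ge D$, the factor in \eqref{eq:main} is at most four.

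(a) Since $t^2\cN(t)$ is nondecreasing, $\cN(1/D)/D^2\le\cN(N^{-1/2})/N$. This is at most $\cN(\rho)/N$ if $\rho\le N^{-1/2}$. Otherwise it is at most $N^{-1/2}<\rho$. Now apply \eqref{eq:main} with $\Delta\le\cN(\rho)$.

(b) In both ranges, $\rho\le D^\gamma/N$ and $\log(1/\varepsilon)\le CD^{1/a}$. Theorem~\ref{thm:W} bounds $\cN(1/D)$ and $\Delta$ by $CD^\gamma$, and Theorem~\ref{thm:main} gives the claim.

For $\lambda=D$ we have $\rho=1/N$ and $\varepsilon=1/D$, so that
\begin{equation}\label{eq:simple}
\E\|f-g_N\|^2\le4\|f-f_0\|^2+(48R^2+4\sigma^2)\,W(1/D)/N.
\end{equation}

(c) With probability at least $1-1/D$ we have $|\omega|\le C\sqrt{\log N}$. For such $\omega$ and $n=\lceil3\log N/\log\log N\rceil$, the bound \eqref{eq:taylor} is at most $(\log N)^{-n/3}\le1/N$. Hence $W(1/D)\le n^d+2$.

(d) Since $d\mu\le Ce^{-|x|^2/2}dx$, every $w\in L^1(\R^d)$ satisfies
\begin{equation}\label{eq:bessel}
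\Big\|\int w(\omega)e^{i\omega^Tx}d\omega\Big\|^2\le C\iint|w(\omega)w(\omega')|e^{-|\omega-\omega'|^2/2}d\omega\,d\omega'\le C\sum_j\Big(\int_{Q_j}|w|\Big)^2.
\end{equation}
In the last step we bounded the exponential on $Q_j\times Q_{j'}$ by $Ce^{-|j-j'|^2/4}$ and used Young's inequality.

Let $J=\{j:p_j\ge N^{-1/2}\}$. Discarding amounts to replacing $\phi_\theta$ by zero for $\omega\notin\bigcup_{j\in J}Q_j$. Let $f_0$ be the right-hand side of \eqref{eq:rep} after this replacement. By \eqref{eq:bessel}, $\|f-f_0\|^2\le C\sum_{j\notin J}p_j^2\le C\Psi_N$. If $J$ is empty, then $g_N=f_0=0$ and we are done. Otherwise, let $V$ be spanned by the products of $\cos(j^Tx)$ and $\sin(j^Tx)$, $j\in J$, with polynomials of degree less than $n=\lceil C\log N\rceil$. Applying \eqref{eq:taylor} to the bounded frequencies $\omega-j$ shows that there are no outliers. Hence $W(1/D)\le1+2|J|n^d\le CN\Psi_N\log^dN$, and \eqref{eq:simple} applies.
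\end{proof}

Part (a) has the form of the standard bound for exact kernel ridge regression \cite{CdV}. Thus $\sqrt N$ cosines always reproduce that bound on $\cF_R$, with constants independent of the dimension. If only the rate $N^{-1/(1+\gamma)}$ of \cite{Rudi,Wang} is wanted, under their capacity condition $\cN(t)\le Ct^{-\gamma}$, then \eqref{eq:main} with $\rho=N^{-1/(1+\gamma)}$ shows that $D\ge N^{1/((1+\gamma)(2-\gamma))}$ suffices.

Part (b) gives the rate $N^{-1/2-1/(d+2)}$ for every $p$ of finite variance. By Theorem~\ref{thm:online}, the rates in (b) and (c) for $\lambda=D$ also hold for the online prediction error, with an additional factor $\log N$.

\subsection{Lower Bounds on the Error and on the Number of Basis Functions}

In this subsection, $p$ is symmetric, $\mu$ is uniform on $[-\pi,\pi]^d$, and the noise is independent and normal with variance $\sigma^2>0$. We say that $p$ has polynomial decay if
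\begin{equation}\label{eq:poly}
c\le(1+|\omega|)^ap(\omega)\le C\quad\text{for all }\omega.
\end{equation}
This includes the Student densities, which generate the Mat\'ern kernels.

\begin{theorem}\label{thm:minimax}
For large $N$, every estimator $g$ based on $N$ measurements satisfies
\[
\sup_{f\in\cF_R}\E\|f-g\|^2\ge c\Psi_N.
\]
Under \eqref{eq:poly}, this supremum is at least $cN^{-1+\gamma/2}$. If $p$ is normal, it is at least $c(\log N/\log\log N)^d/N$.
\end{theorem}

\begin{theorem}\label{thm:few}
Assume \eqref{eq:poly} and fix $q>0$. For every sufficiently large $D$, there is an $f\in\cF_R$ with
\[
\E\inf_{\bc\in\R^D}\big\{\|f-g_\bc\|^2+D^{-q}|\bc|^2\big\}\ge cD^{\gamma-2}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. The first shows that parts (b) and (c) of Theorem~\ref{thm:rates} are optimal up to constants, and part (d) up to $\log^dN$.

The second shows that no training method with $\E|\bc|^2\le N^{O(1)}$ attains the rate $N^{-1+\gamma/2}$ with $D=o(\sqrt N)$. To see this, append zero weights until $D\ge N^{1/4}$, and take $q$ so large that the penalty is negligible. Least squares with $\lambda\ge N^{-O(1)}$ is such a method, because $\lambda|\bc_N|^2\le J_N(0)=|\mathbf y|^2$.

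\section{Analytic Example: Comparison with Kernel Ridge Regression}\label{sec:ex}

Let $d=1$ and $p(\omega)\propto(1+\omega^2)^{-\ell}$ with an integer $\ell\ge2$. Let $\mu$ be uniform on $[0,2\pi]$, with normal noise as above. Since $\cF_R$ is shift-invariant, Theorems~\ref{thm:rates} and~\ref{thm:minimax} show that the RFE attains the minimax rate $N^{-1+1/(4\ell)}$.

The kernel $k(x)=\int e^{i\omega x}p(\omega)d\omega$ generates the Sobolev space $\cH=H^\ell(\R)$. For a Schwartz function $\psi$, the inner product $\langle v,\psi\rangle_\cH$ is a constant multiple of $\int v\,(1-\partial^2)^\ell\psi\,dx$. Kernel ridge regression, which is the limit of the RFE fit for $D\to\infty$, returns the minimizer $g^\rho$ of
\[
\frac1N\sum_{n=1}^N(y_n-u(x_n))^2+\rho\|u\|_\cH^2,\qquad u\in\cH.
\]

\begin{theorem}\label{thm:krr}
Let $f=\frac R2k(\cdot+1)$, which lies in $\cF_R$. For large $N$,
\[
\inf_{\rho>0}\E\|f-g^\rho\|^2\ge cN^{-1+1/(2\ell+2)}.
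\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $2\ell+2<4\ell$, the short expansion converges polynomially faster than the kernel method that it was designed to approximate. Table~\ref{tab} lists the rates for $\ell=2$.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.3}
\caption{Worst-case mean square error on $\cF_R$ for $d=1$ and $p(\omega)\propto(1+\omega^2)^{-2}$}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Result & $D$ & Error\\\hline
RFE, \cite{Bliek} & large & no rate\\
RFE, \cite{LN} & $N^{1/2}$ & $O(N^{-1/2})$\\
RFE, \cite{Rudi,Wang}, using $f\in\cH$ & $N^{4/5}\log N$ & $O(N^{-4/5})$\\
Kernel ridge regression, Theorem~\ref{thm:krr} & $\infty$ & $\Omega(N^{-5/6})$\\
RFE, Theorem~\ref{thm:rates} & $N^{1/2}$ & $O(N^{-7/8})$\\
Any estimator, Theorem~\ref{thm:minimax} & -- & $\Omega(N^{-7/8})$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

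We have turned the convergence theorem of \cite{Bliek} into a finite-sample bound. It yields the rule $D=\lambda=\lceil\sqrt N\rceil$, which needs no tuning and is minimax optimal for normal and polynomially decaying frequency densities. With rare frequencies discarded, the rule is optimal up to logarithms for all symmetric densities.

The bounds hold in expectation, and for $\lambda$ much smaller than $D$ the rates require clipping. The online result controls the accuracy of the surrogate at the points that an algorithm visits. It does not assert that DONE finds a global minimum.

\appendices

\section{Proof of the convergence rate of the least squares solution}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw a further independent point $x_{N+1}$ from $\mu$, so that $\E\|f-g_N\|^2=\E(f-g_N)(x_{N+1})^2$. Write $A=A_{N+1}$, $\ba=\ba_{N+1}$ and $\mathbf f=(f(x_n))_{n\le N+1}$, and put
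\[
H=AP_{N+1}A^T,\qquad\mathbf e=(I-H)\mathbf f,\qquad s=\ba P_N\ba^T\le D/\lambda.
\]
Thus $\mathbf e$ is the residual of the noise-free fit to all $N+1$ points. By the Sherman--Morrison formula, the last diagonal entry of $H$ is $h=s/(1+s)$, and the noise-free fit to the first $N$ points has error $(1+s)e_{N+1}$ at $x_{N+1}$. The noise adds a centered term with variance at most $\sigma^2\ba P_NA_N^TA_NP_N\ba^T\le\sigma^2s$. Averaging over the noise only, we get
\begin{equation}\label{eq:loo}
\E_\eta(f-g_N)(x_{N+1})^2\le(1+s)^2\,(e_{N+1}^2+\sigma^2h).
\end{equation}

We first bound the residual. Let $\bc^*$ be the weights of Theorem~\ref{thm:L2} for $f_0$. They do not depend on the points, and
\[
|\mathbf e|^2\le\min_\bc\{|\mathbf f-A\bc|^2+\lambda|\bc|^2\}\le|\mathbf f-A\bc^*|^2+\lambda|\bc^*|^2.
\]
The $N+1$ points are exchangeable, and $g_{\bc^*}$ has mean $f_0$ by \eqref{eq:weights}. Hence
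\begin{equation}\label{eq:bias}
\E e_{N+1}^2=\frac{\E|\mathbf e|^2}{N+1}\le\E\|f-g_{\bc^*}\|^2+4R^2\rho\le\|f-f_0\|^2+8R^2\frac{\cN(1/D)}{D^2}+4R^2\rho.
\end{equation}

Exchangeability also gives $\E h=\E\tr H/(N+1)$. We bound this trace in two ways. Given the $\theta_k$, the mean of $A^TA$ is $N+1$ times the Gram matrix of $\phi_1,\dots,\phi_D$. That matrix has the same nonzero eigenvalues as $\sum_k\phi_k\otimes\phi_k$, whose mean is $DL$. Applying Jensen's inequality for \eqref{eq:var} twice yields
\[
\E\tr H\le\cN\Big(\frac{\lambda}{(N+1)D}\Big)\le\frac{N+1}N\,\cN(\rho),
\]
where the last step uses that $t\cN(t)$ is nondecreasing. Alternatively, take $S=AA^T$, $t=\lambda$ and $M=\Pi$ in \eqref{eq:var}, with $\Pi$ from \eqref{eq:rank}. This gives $\tr H\le r+(N+1)/N$, and so $\E\tr H\le\frac{N+1}NW(\varepsilon)$. Together,
\begin{equation}\label{eq:lev}
\E h\le\Delta/N.
\end{equation}
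Now \eqref{eq:main} follows from \eqref{eq:loo}, \eqref{eq:bias} and \eqref{eq:lev}.

Clipping never increases the error. If $s\le1$, the right-hand side of \eqref{eq:loo} is at most $4(e_{N+1}^2+\sigma^2h)$. If $s>1$, then $h>1/2$, and the squared error of $[g_N]$ is at most $4F^2\le8F^2h$. Adding the two bounds and taking expectations gives \eqref{eq:clip}.
\end{proof}

\section{Uniform approximation properties}\label{app:sup}

We use Nemirovski's inequality \cite{Duembgen}: independent centered random vectors $Z_l$ in $\R^M$ satisfy $\E\|\sum_lZ_l\|_\infty^2\le C\log(2M)\sum_l\E\|Z_l\|_\infty^2$, with an absolute constant $C$.

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
Let $\varepsilon=1/D$ and $W=W(1/D)$. Choose $V$ with $\dim V+D\,\PP(\text{outlier})\le W$. Put $v_\theta=0$ for outliers. For all other $\theta$, let $v_\theta$ be the first element of a fixed dense sequence in $V$ with $\|\phi_\theta-v_\theta\|_\infty\le2/D$. Consider the linear system
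\begin{equation}\label{eq:system}
v_\theta=\sum_{k\le m}T_kv_{\theta_k}.
\end{equation}
If $\theta$ is not an outlier and \eqref{eq:system} has a solution of norm at most one, let $T(\theta)$ be the solution of minimum norm. It vanishes at the outliers among the $\theta_k$, so $\|\psi_\theta\|_\infty\le2(1+\sqrt m)/D\le4/\sqrt D$. In all other cases put $T(\theta)=0$, so that $\|\psi_\theta\|_\infty\le1$.

To see that these other cases are rare, consider the linear map from $\R^{m+1}$ to $V$ with columns $v_{\theta_1},\dots,v_{\theta_m},v_\theta$. Let $\Pi$ project onto the orthogonal complement of its kernel, and let $h$ be the last diagonal entry of $\Pi$. By exchangeability, $\E h\le\dim V/(m+1)$. The last column $t$ of $I-\Pi$ lies in the kernel and satisfies $t_{m+1}=|t|^2=1-h$. If $h\le1/2$, then $T_k=-t_k/(1-h)$ therefore solves \eqref{eq:system}, with $|T|^2=h/(1-h)\le1$. Markov's inequality now gives
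\[
\E\|\psi_\theta\|_\infty^2\le\frac{16}D+\PP(\text{outlier})+\frac{4\dim V}D\le\frac{20W}D.
\]

Let $G\subset\cX$ be a $\delta$-net with $\delta=D^{-3-6/(a-d)}$ and $\log(2|G|)\le C\log D$. Apply Nemirovski's inequality to \eqref{eq:cv}, conditionally on $\theta_1,\dots,\theta_m$. This gives
\[
\E\max_{x\in G}(f-g_{\bc^*})(x)^2\le CWD^{-2}\log D.
\]
Between points at distance at most $\delta$, the function $\phi_\theta$ changes by at most $\xi(\theta)=\min\{2,\delta|\omega|\}$. By \eqref{eq:tail},
\[
\E\xi^2\le\delta+4\PP(|\omega|>\delta^{-1/2})\le CD^{-3}.
\]
The corresponding change of $f-g_{\bc^*}$ is at most $R\,\E\xi+|\bc^*|(\sum_k\xi(\theta_k)^2)^{1/2}$. By \eqref{eq:weights}, its mean square is at most $CD^{-2}$, which finishes the proof.
\end{proof}

\section{Minimax properties}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We use Assouad's method \cite{Tsybakov} in the following form. Let $u_j$ be finitely many orthogonal functions with $\|u_j\|\le1$. Suppose that $\sum_j\tau_jf_j\in\cF_R$ for all signs $\tau_j$, and that
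\[
\|f_j\|\le\delta_j\le\frac\sigma{2\sqrt N},\qquad\langle f_j,u_j\rangle\ge\kappa\delta_j.
\]
Changing $\tau_j$ moves $\langle f,u_j\rangle$ by at least $2\kappa\delta_j$. The two laws of the data have Kullback--Leibler divergence $2N\|f_j\|^2/\sigma^2\le1/2$, and hence total variation distance at most $1/2$. So the two values of $\E\langle f-g,u_j\rangle^2$ sum to at least $\kappa^2\delta_j^2$. Averaging over the signs and using Bessel's inequality, we find
\begin{equation}\label{eq:assouad}
\sup_{f\in\cF_R}\E\|f-g\|^2\ge\frac{\kappa^2}2\sum_j\delta_j^2.
\end{equation}

For a general $p$, select one index from each set $\{j,-j\}\subset\mathbb Z^d$, and put
\[
u_j(x)=\cos(j^Tx),\qquad v_j(x)=\int_{Q_j}\cos(\omega^Tx)p(\omega)\,d\omega.
\]
Then $|v_j|\le p_j$. By the symmetry of $p$, $\sum_jt_jv_j\in\cF_R$ whenever all $|t_j|\le R/2$. With $Z(\xi)=\prod_i\sin(\pi\xi_i)/(\pi\xi_i)$, we have
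\[
\langle\cos(\omega^Tx),u_j\rangle=\tfrac12\big(Z(\omega-j)+Z(\omega+j)\big).
\]
For $\omega\in Q_j$ we have $Z(\omega-j)\ge(2/\pi)^d$. If also $j\ne0$, then
\[
|Z(\omega+j)|=Z(\omega-j)\prod_{i:j_i\ne0}\frac{|\omega_i-j_i|}{|\omega_i+j_i|}\le\frac13Z(\omega-j).
\]
Consequently, for all $j$,
\begin{equation}\label{eq:diag}
\langle v_j,u_j\rangle\ge\kappa p_j,\qquad\kappa=\tfrac13(2/\pi)^d.
\end{equation}
Take $\delta_j=\frac12\min\{Rp_j,\sigma/\sqrt N\}$ and $f_j=\delta_jv_j/p_j$ for finitely many selected $j$ with $p_j>0$. Exhausting these indices, \eqref{eq:assouad} gives the bound $c\Psi_N$. Under \eqref{eq:poly}, all cubes with $|j|\le N^{1/(2a)}$ have $p_j\ge cN^{-1/2}$, so $\Psi_N\ge cN^{-1+\gamma/2}$.

Now let $p$ be normal, and let $n\ge2$. Put $z_i=n\sin(x_i/n)$, and consider the functions
\[
u(x)=Z(x/2\pi)\,P(z),
\]
where $P$ is a real polynomial of degree at most $n$ in each variable. They form a space of dimension $(n+1)^d$. The factor $Z(x/2\pi)=\int_{Q_0}e^{i\omega^Tx}d\omega$ is at least $(2/\pi)^d$ on $\cX$. The map $x\mapsto z$ is injective on $\cX$, has Jacobian at most one, and covers $[-1,1]^d$. Thus $\|P\|_{L^2([-1,1]^d)}\le C\|u\|$. Expansion in Legendre polynomials then shows that the absolute values of the coefficients of $P$ sum to at most $C^n\|u\|$.

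Each monomial in $z$ is a combination of exponentials with frequencies in $[-1,1]^d$, whose coefficients have absolute sum at most $n^{dn}$. Hence $\hat u$ is supported in $[-\frac32,\frac32]^d$, where $p$ is bounded below, and $|\hat u|\le(Cn)^{dn}\|u\|$. Choose the $u_j$ in \eqref{eq:assouad} as an orthonormal basis of this space, and $f_j=\sigma u_j/(2\sqrt N)$. For $n=\lfloor c\log N/\log\log N\rfloor$ with $c$ small, all signed sums lie in $\cF_R$. Then \eqref{eq:assouad} holds with $\kappa=1$ and gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $u_j$, $v_j$ and $\kappa$ be as in \eqref{eq:diag}. Put $n=\lceil C_0D^{1/a}\rceil$ and $J=\{n,\dots,2n-1\}^d$. Fix a smooth function $0\le\chi\le1$, compactly supported in $(-\pi,\pi)^d$, with $\int(1-\chi)d\mu\le\kappa/2$. The map $Uv=(\langle v,\chi u_j\rangle)_{j\in J}$ satisfies $|Uv|\le\|v\|$.

Let $M$ be the matrix with columns $Uv_j$, $j\in J$. By \eqref{eq:diag}, its diagonal entries are at least $\kappa p_j/2\ge c_1n^{-a}$. By \eqref{eq:bessel}, its operator norm is at most $C_1n^{-a}$. Neither constant depends on $C_0$.

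Let $\Pi$ project onto the span of those $U\phi_k$ with $|\omega_k|>n/2$. Its expected rank is at most $CDn^{d-a}\le CC_0^{-a}n^d$. For a sufficiently large $C_0$, therefore,
\[
\E\|(I-\Pi)M\|_F^2\ge c_1^2n^{d-2a}-C_1^2n^{-2a}\,\E\operatorname{rank}\Pi\ge\tfrac12c_1^2n^{d-2a}.
\]
Averaging over signs shows that some fixed $f=\frac R2\sum_{j\in J}\tau_jv_j\in\cF_R$ has $\E|(I-\Pi)Uf|^2\ge cD^{\gamma-2}$.

If $|\omega_k|\le n/2$, then $|\omega_k\pm j|\ge n/2$ for all $j\in J$. Since $\hat\chi$ decays faster than any power, $|U\phi_k|^2\le D^{-q-1}$ for these $k$ once $D$ is large. The remaining $U\phi_k$ are annihilated by $I-\Pi$. Hence, for every $\bc$,
\[
|(I-\Pi)Uf|\le\|f-g_\bc\|+D^{-q/2}|\bc|.
\]
Squaring, minimizing over $\bc$ and taking expectations proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:krr}]
Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ refer to the empirical distribution of the points. Write $g^\rho=\sum_ny_nw_n$, where the $w_n\in\cH$ depend only on the points and on $\rho$. Let $\bar g=\sum_nf(x_n)w_n$ and $v=\bar g-f$. Then
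\[
\E\|f-g^\rho\|^2=\E\|v\|^2+\sigma^2\,\E\sum_n\|w_n\|^2.
\]
We bound the first term if $\rho\ge\rho_0=N^{-\ell/(\ell+1)}$, and the second term otherwise.

Suppose that $\rho\ge\rho_0$. Since $\bar g$ minimizes the noise-free criterion,
\[
\E\big[\|v\|_N^2+\rho\|\bar g\|_\cH^2\big]\le\inf_{u\in\cH}\big\{\|u-f\|^2+\rho\|u\|_\cH^2\big\}\le\E\big[\|v\|^2+\rho\|\bar g\|_\cH^2\big].
\]
Thus $\E\|v\|_N^2\le\E\|v\|^2$. Let $h=\min\{1,\rho^{1/(2\ell)}\}$, and fix a smooth $\chi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Put $\psi(x)=x^{\ell-1}e^x\chi(x/h)$. The operator $(1-\partial^2)^\ell$ annihilates $x^{\ell-1}e^x$. So $(1-\partial^2)^\ell\psi$ is supported in $[0,h]$, and by the product rule it is bounded by $Ch^{-\ell-1}$. It follows that
\[
|\langle v,\psi\rangle_\cH|\le Ch^{-\ell-1/2}\|v\|.
\]
Moreover, $\E\|\psi\|_N^2\le Ch^{2\ell-1}$ and $|\langle f,\psi\rangle_\cH|=\frac R2|\psi(-1)|=R/(2e)$. The normal equation for $\bar g$ reads
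\[
\langle f,\psi\rangle_\cH=-\rho^{-1}\langle v,\psi\rangle_N-\langle v,\psi\rangle_\cH.
\]
Take absolute values and expectations, and use $\rho\ge h^{2\ell}$. This gives $R/(2e)\le Ch^{-\ell-1/2}(\E\|v\|^2)^{1/2}$. Hence $\E\|v\|^2\ge ch^{2\ell+1}\ge cN^{-1+1/(2\ell+2)}$.

Suppose now that $\rho<\rho_0$. Let $u_j$ be $\sqrt2\sin(jx)$ times a fixed smooth cutoff that equals one on $[0,2\pi]$. The $u_j$, $j\ge1$, are orthonormal in $L^2(\mu)$, and $\|u_j\|_\cH\le Cj^\ell$. Let $r_j=\sum_nu_j(x_n)w_n-u_j$ be the error of the noise-free fit to $u_j$. Comparing that fit with $u_j$ in the criterion gives
\[
\|r_j\|_N\le\sqrt\rho\,\|u_j\|_\cH,\qquad\|r_j\|_\cH\le2\|u_j\|_\cH.
\]
The functional $\langle\cdot,u_j\rangle_N-\langle\cdot,u_j\rangle$ is represented in $\cH$ by the centered average of the $u_j(x_n)k(\cdot-x_n)$. Its mean square norm is therefore at most $1/N$, and
\[
\E|\langle r_j,u_j\rangle|\le(\sqrt\rho+2N^{-1/2})\|u_j\|_\cH\le C\sqrt{\rho_0}\,j^\ell\le\tfrac12
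\]
for all $j\le K=\lfloor cN^{1/(2\ell+2)}\rfloor$. Summing $\langle r_j+u_j,u_j\rangle$ over these $j$ and applying the Cauchy--Schwarz inequality, we get
\[
\frac K2\le\E\sum_n\Big\langle w_n,\sum_{j\le K}u_j(x_n)u_j\Big\rangle\le\Big(NK\,\E\sum_n\|w_n\|^2\Big)^{1/2}.
\]
So the second term is at least $\sigma^2K/(4N)\ge cN^{-1+1/(2\ell+2)}$.
\end{proof}

\end{document}
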